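\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{The Least Inertia of Passive Impedance Control\\ with an Elastic Payload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a rigid-body model, feedback from a wrist force/moment sensor can give a manipulator and its payload almost any inertia. This paper asks which inertias remain possible when the payload is elastic and the closed loop must be passive. We consider small motions of a linear, passive, reciprocal manipulator holding a lossless three-dimensional elastic payload with the unique continuation property, for example any homogeneous body. The payload carries no sensors or actuators, and the environment may apply tractions to an arbitrarily small patch of it. For every controller with loop delay $T\ge0$, linear or not, the apparent low-frequency inertia matrix satisfies $M_d\succeq M_p+M_\circ$. Here $M_p$ is the full payload inertia and $M_\circ\succeq0$ depends only on the manipulator and the delay. The bound does not weaken as the payload is made stiffer. For rigid links driven by viscously damped motors through six nonuniform elastic transmissions with travel times $\ell_i\ne T$, we compute $M_\circ$ and show that every $M_d\succ M_p+M_\circ$ is attained by a strictly proper filter of the wrist signal. If the delay is shorter than the travel times, $M_\circ$ consists of the links and the part of each transmission within travel time $(\ell_i+T)/2$ of them. The classical one-half rule is the uniform, delay-free case.
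\end{abstract}

\section{Introduction}

Impedance control \cite{Hogan} prescribes the relation between the force applied to a robot and its motion. The standard way to guarantee stable contact with an unknown environment is to make this relation passive \cite{CH88}, and this restricts the inertia that can be prescribed. Flexibility between actuator and sensor destabilizes force feedback \cite{ES}. Colgate and Hogan \cite{CH89,C89} found that proportional force feedback on a flexible arm loses passivity once it removes more than one half of the inertia. Natural admittance control \cite{Newman} avoids the difficulty by leaving the inertia unchanged. Delay imposes further limits on common implementations \cite{Lawrence}.

A heavy payload places much of the inertia on the far side of the wrist sensor. Aghili \cite{Aghili} showed that a rigid payload of inertia $M_p$ can be given a target inertia $M_d$, without acceleration measurements, whenever $M_pM_d^{-1}$ has no eigenvalue equal to one. This allows targets much lighter than the payload. Keemink {\em et al.} \cite{Keemink} studied the effect of post-sensor inertia on admittance control, and Cruz Neto {\em et al.} \cite{Cruz} recently obtained exact impedance matching for lumped joint models. Haninger {\em et al.} \cite{Haninger}, however, observed that lightly damped payload resonances restrict the stable admittance parameters in practice.

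These analyses concern particular control structures or lumped models. They do not say what the best controller can do with a given payload and arm. In a lumped model the mass touching the environment shows at high frequency, but an elastic body has no such mass. One might therefore hope that a controller with an exact model could passively mask most of a stiff payload.

The goal of this paper is to settle this question in linear elasticity. Under the assumptions of Section~\ref{sec:model}, Theorem~\ref{thm:lower} shows that every passive closed loop satisfies
\begin{equation}\label{eq:main}
M_d\succeq M_p+M_\circ ,
\end{equation}
where $\succeq$ is the order of symmetric matrices and $M_\circ\succeq 0$ is a {\em residual inertia} of the manipulator. No part of the payload inertia can be masked, even with zero delay, accelerometers on the arm, or nonlinear control. Theorem~\ref{thm:sharp} shows that \eqref{eq:main} is sharp for rigid links driven through elastic transmissions by damped motors, and gives $M_\circ$ in closed form. Without delay, the mass that cannot be masked ends at the {\em acoustic midpoint} between the sensor and each motor.

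The main new tool is a controllability lemma. Tractions on any patch can bring the payload arbitrarily close to any deformation that fixes the wrist, while the wrist sensor reads exactly zero. Combined with time reversal, this yields pulses whose work is the same for every controller.

Several other ideas are borrowed. That the response of a string over time $2z$ is governed by its mass up to depth $z$ is central to Krein's theory \cite{DM}. Inputs that produce a uniform state are used in \cite{SG}, and time reversal together with approximate controllability underlies the boundary control method \cite{Belishev}. Solving a wave equation in the space variable to obtain an input is familiar from flatness-based control \cite{PR}.

Section~\ref{sec:lower} introduces the model and proves the lower bound. Section~\ref{sec:sharp} computes the residual inertia for elastic drives and constructs the controller. Section~\ref{sec:examples} gives examples, and the appendices contain the supporting proofs.

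\section{Impedance Control with an Elastic Payload}\label{sec:lower}

\subsection{Model}\label{sec:model}

We consider small motions about a rest configuration, with gravity absent or compensated. Inputs and their responses vanish for large negative times. The same letter denotes a causal kernel and its Laplace transform, and $s=\sigma+j\omega$. Pairings are bilinear.

The payload is a bounded connected Lipschitz domain $\mathcal P\subset\RR^3$. Its density and its symmetric elasticity tensor are bounded and uniformly positive. Let $(\cdot,\cdot)$ be the density-weighted $L^2$ product and $a_p$ the strain-energy form. A closed part $\Sigma$ of the boundary, with nonempty relative interior, is bonded to a rigid flange whose mass is counted with the manipulator.

Let $r_\xi$, $\xi\in\RR^6$, be the infinitesimal rigid displacements, so that $\xi^\top M_p\xi=(r_\xi,r_\xi)$. Let $\V_0$ be the $H^1$ closure of the smooth fields that vanish near $\Sigma$. The payload displacement lies in $\V_p=\V_0\oplus\{r_\xi\}$, and $x(w)\in\RR^6$ denotes the flange displacement of $w\in\V_p$.

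The environment acts on a nonempty relatively open patch $\Gamma\subset\partial\mathcal P\setminus\Sigma$. A traction $\phi\in L^2(\Gamma)^3$ has resultant wrench $\bar\phi$, defined by $\bar\phi\cdot\xi=\langle\phi,r_\xi\rangle$. Every wrench is a resultant. We assume unique continuation from the patch:
\begin{itemize}
\item[(UC)] If $s\in\mathbb C$, $v\in\V_p$, $v|_\Gamma=0$, and $s^2(v,\chi)+a_p(v,\chi)=0$ for all $\chi\in\V_0$, then $v=0$.
\end{itemize}
This holds for every homogeneous material, isotropic or not. Indeed, $v$ extended by zero across a piece of $\Gamma$ solves an elliptic system with constant coefficients, and so is analytic.

The manipulator has displacement $q$ in a Hilbert space $\V_m$, of finite or infinite dimension. Its inertia, damping and stiffness forms $(\cdot,\cdot)_m$, $b_m$, $a_m$ are bounded, symmetric and nonnegative. We assume that $(\cdot,\cdot)_m$ is an inner product, that $\V_m$ embeds in the corresponding completion, and that $(\cdot,\cdot)_m+a_m$ is coercive. The flange displacement $x(q)$ and the vector of motor displacements $\theta(q)$ are bounded linear functions of $q$. With contact load $f$, sensor wrench $f_s$ and motor input $u$, the equations of motion are
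\begin{subequations}\label{eq:model}
\begin{align}
(\ddot w,\chi)+a_p(w,\chi)&=\langle f,\chi\rangle-f_s\cdot x(\chi), &&\chi\in\V_p,\label{eq:payload}\\
(\ddot q,\chi)_m+b_m(\dot q,\chi)+a_m(q,\chi)&=f_s\cdot x(\chi)+u\cdot\theta(\chi), &&\chi\in\V_m,\label{eq:arm}
\end{align}
\end{subequations}
together with $x(w)=x(q)$. The system is called {\em uncontrolled} when $u=0$.

A {\em load} is a finite sum $f(t)=\sum_jk_j(t)\phi_j$ whose coefficients are piecewise smooth with finitely many jumps. A {\em pulse} is a load with compact support in time. Its impulse and work are
\[
p=\int\bar f\,dt,\qquad W(f)=\int\langle f,\dot w\rangle\,dt:=-\sum_j\int\langle\phi_j,w(t)\rangle\,dk_j(t).
\]
We use the standard facts \cite{DL} that the uncontrolled response to a load is unique and continuous in the energy space. The transfer operators of \eqref{eq:model} are polynomially bounded on $\sigma\ge1$ and symmetric. The latter property is reciprocity.

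A {\em controller with delay $T\ge0$} assigns to each load $f$ an input $u$, possibly a distribution. Let $u_0$ be the input assigned to $f=0$. We require only the following.
\begin{itemize}
\item[(C1)] In the closed loop, $t\mapsto\langle\phi,w(t)\rangle$ is continuous for every $\phi$.
\item[(C2)] If the uncontrolled response to $f$ has $q=0$ and $f_s=0$ for $t<t_0$, then $u=u_0$ for $t<t_0+T$.
\end{itemize}
Condition (C2) says that the controller cannot react to a load before the load has reached the wrist. It holds for any well-posed causal feedback from $f_s$ and $q$ with delay $T$, including adaptive and time-varying feedback.

The closed loop is {\em passive} if there is $E_0\ge0$ such that $W(f)\ge-E_0$ for all pulses. It has {\em apparent inertia} $M_d\succ0$ if it obeys $M_d\ddot x=\bar f$ over long times, in the following sense. Let $f_0$ be any pulse, with impulse $p$, that ends before a time $t_1$. For every $\phi$, the response $w_L$ to $f_0+L^{-1}\phi\,1_{[t_1,t_1+L]}$ must satisfy
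\begin{equation}\label{eq:apparent}
\lim_{L\to\infty}L^{-1}\langle\phi,w_L(t_1+L)-w_L(t_1)\rangle=\bar\phi^\top M_d^{-1}\big(p+\tfrac12\bar\phi\big).
\end{equation}
This permits any position error of size $o(L)$.

Finally, remove the payload and apply a smooth wrench $g$ to the wrist, with $u=0$. Call the flange motion $x_g$. Let $\mathcal G$ be the space of those $g$ for which the motors stay at rest, $\theta=0$, for $t\le-T$. The {\em residual inertia} is the quadratic form
\begin{equation}\label{eq:residual}
\xi^\top M_\circ\xi=\sup_{g\in\mathcal G}\ 2\int_{-\infty}^0g\cdot(\xi-\dot x_g)\,dt .
\end{equation}
It is nonnegative, and the value $+\infty$ is allowed.

\subsection{Silent Loads}\label{sec:silent}

Consider the payload detached from the manipulator. Let $A:\V_p\to\V_p'$ be the operator of $a_p$, let $B$ be the transpose of $x$, and put
\[
R(s)=(s^2+A)^{-1},\qquad H(s)\phi=x(R(s)\phi),\qquad G(s)e=x(R(s)Be).
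\]
By Korn's inequality and compact embedding, these functions are meromorphic and even in $s$. Equation \eqref{eq:payload} gives
\begin{equation}\label{eq:flange}
x=H*f-G*f_s .
\end{equation}

By (UC), the map $e\mapsto R(1)Be|_\Gamma$ is injective, so its transpose $H(1)$ is onto. Choose $\phi_1,\dots,\phi_6$ such that the matrix $H_0(s)$ with columns $H(s)\phi_j$ is invertible at $s=1$. Define
\begin{equation}\label{eq:Phi}
\Delta=\det H_0,\qquad \Phi e=\sum_j\big((\operatorname{adj}H_0)e\big)_j\phi_j,\qquad\text{so that}\quad H\Phi=\Delta I .
\end{equation}
Let $d\ge0$ be the left endpoint of the support of the kernel $\Delta$. Let $\mathcal S$ be the span of the loads
\begin{subequations}\label{eq:silent}
\begin{align}
&\Phi*k, &&k:\RR\to\RR^6\text{ smooth and zero for }t\le-d,\label{eq:silenta}\\
&(\Delta\phi-\Phi H\phi)*k, &&k:\RR\to\RR\text{ smooth},\quad\phi\in L^2(\Gamma)^3.\label{eq:silentb}
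\end{align}
\end{subequations}
By \eqref{eq:Phi}, these loads satisfy $H*f=0$ for $t\le0$. They are therefore {\em silent}: in the uncontrolled coupled system they leave $q=0$ and $f_s=0$ for $t\le0$.

\begin{lemma}\label{lem:dense}
The displacements $w(0)$ produced by loads in $\mathcal S$ are dense in $\V_0$.
\end{lemma}

Since $\mathcal S$ is closed under differentiation and integration in time, the velocities $\dot w(0)$ form the same set. They are therefore dense in $L^2(\mathcal P)^3$.

\begin{lemma}\label{lem:steer}
For every $g\in\mathcal G$ there are smooth loads whose uncontrolled responses have sensor wrenches $g_n\in\mathcal G$ with the following property. The $g_n$ vanish before a common time, and $g_n\to g$ and $\dot x_{g_n}\to\dot x_g$ uniformly on $t\le0$.
\end{lemma}

The lemmas are proved in Appendices A and B.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
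Under the assumptions of Section~\ref{sec:model}, suppose that a controller with delay $T\ge0$ makes the closed loop passive with apparent inertia $M_d$. Then $M_d\succeq M_p+M_\circ$. In particular, no eigenvalue of $M_pM_d^{-1}$ exceeds one.
\end{theorem}

\noindent{\bf Proof.} We construct a pulse that delivers a large impulse for little work, show that no controller can change this work, and then recover the kinetic energy by slow braking.

\medskip\noindent{\em Step 1: the pulse.} Fix $\xi\in\RR^6$. By Lemma~\ref{lem:steer}, it suffices in \eqref{eq:residual} to consider a wrench $g\in\mathcal G$ that is produced by a smooth load $f_1$. Let $w_1$ be the corresponding payload motion. By Lemma~\ref{lem:dense}, choose $f_\alpha\in\mathcal S$ with displacement $\alpha$ at time zero, and $f_\beta\in\mathcal S$ with velocity $\beta$ at time zero, such that
\begin{equation}\label{eq:err}
\delta:=a_p\big(w_1(0)+\alpha,\,w_1(0)+\alpha\big)+\|\dot w_1(0)+\beta-r_\xi\|^2
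\end{equation}
is as small as desired. Let $f_2=(f_\beta+f_\alpha)/2$ and $f_3=(f_\beta-f_\alpha)/2$, with responses $w_2$ and $w_3$. Define the pulse
\[
h(t)=\begin{cases}f_1(t)+f_2(t),&t<0,\\ f_3(-t),&t>0.\end{cases}
\]
Let $w$ be its uncontrolled response. For $t\ge0$, put $\check w(t)=w_3(-t)$ and $z=w-\check w$. The field $\check w$ takes values in $\V_0$, vanishes for large $t$, and solves \eqref{eq:payload} with load $h$ and $f_s=0$. Hence $z$ solves the unforced payload equation against test fields in $\V_0$, and
\begin{equation}\label{eq:z}
z(0)=w_1(0)+\alpha,\qquad \dot z(0)=\dot w_1(0)+\beta .
\end{equation}

Write $E(v,v')=\frac12[(\dot v,\dot v')+a_p(v,v')]$. For $t>0$ we have
\[
\frac{d}{dt}E(\check w,\check w)=\langle h,\dot{\check w}\rangle,\qquad 2\frac d{dt}E(\check w,z)=\langle h,\dot z\rangle .
\]
The work of $h$ after time zero is thus $-E(\check w,\check w)-2E(\check w,z)$, evaluated at $t=0$. Its work before time zero is $E(\check w+z,\check w+z)$ at $t=0$, plus the work delivered to the wrist. The total is
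\begin{equation}\label{eq:work}
W_0=E(z,z)\big|_{t=0}+\int_{-\infty}^0g\cdot\dot x_g\,dt .
\end{equation}
Testing \eqref{eq:payload} for $w_1$, $w_2$, $w_3$ with $r_\xi$ shows that the impulse $p$ of $h$ satisfies
\[
p\cdot\xi=(\dot z(0),r_\xi)+\int_{-\infty}^0g\cdot\xi\,dt .
\]
Together with \eqref{eq:err}--\eqref{eq:work}, this gives
\begin{equation}\label{eq:key}
2p\cdot\xi-2W_0=\xi^\top M_p\xi+2\int_{-\infty}^0g\cdot(\xi-\dot x_g)\,dt-\delta .
\end{equation}

\medskip\noindent{\em Step 2: time reversal.} Put $f_0(t)=h(-t)$. It has impulse $p$ and, by reciprocity, uncontrolled work $W_0$. Choose $t_1>0$ after its end and a traction $\phi$ with $\bar\phi=-p$. Apply to the closed loop the load
\[
f=\lambda\big(f_0+L^{-1}\phi\,1_{[t_1,t_1+L]}\big),\qquad\lambda>0 .
\]
For $t<0$ it equals the silent load $\lambda f_3$. By (C2), $\tilde u=u-u_0$ is supported in $[T,\infty)$.

Let $\tilde w$ be the response of \eqref{eq:model} to $\tilde u$ alone, and let $\theta_h$ be the uncontrolled motor response to $h$. Reciprocity gives
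\begin{equation}\label{eq:recip}
\int\langle h(t'-t),\dot{\tilde w}(t)\rangle\,dt=\frac{d}{dt'}\big(\theta_h^\top*\tilde u\big)(t').
\end{equation}
Since $f_2$ is silent and $g\in\mathcal G$, the function $\theta_h$ is supported in $[-T,\infty)$. The right side of \eqref{eq:recip} therefore vanishes for $t'<0$. The left side is continuous in $t'$ by (C1), so it vanishes at $t'=0$ as well. Thus $f_0$ does no work on $\tilde w$.

The braking load produces no motion before $t_1$. Consequently the closed-loop work of $\lambda f_0$ is exactly $\lambda^2W_0+\lambda c_0$, where $c_0$ is the work of $f_0$ on the response to $u_0$.

\medskip\noindent{\em Step 3: braking.} By \eqref{eq:apparent}, the work of the braking load tends to $-\frac12\lambda^2p^\top M_d^{-1}p$ as $L\to\infty$. Passivity gives
\[
\lambda^2\big(W_0-\tfrac12p^\top M_d^{-1}p\big)+\lambda c_0\ge-E_0 .
\]
Letting $\lambda\to\infty$ yields $2W_0\ge p^\top M_d^{-1}p$, and hence
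\[
2p\cdot\xi-2W_0\le2p\cdot\xi-p^\top M_d^{-1}p\le\xi^\top M_d\xi .
\]
Insert \eqref{eq:key}, let $\delta\to0$, and take the supremum over $g$. \hfill$\square$

\subsection{Linear Controllers and Payload Losses}

For linear controllers the same pulse gives more, and it also applies to targets with damping and stiffness.

\begin{corollary}\label{cor:linear}
Suppose the controlled manipulator obeys $\dot x=Y*f_s$ for a causal kernel $Y$, and the payload of Section~\ref{sec:model} then has a unique causal response to each load, continuous in its energy space. If the closed loop is passive, then the manipulator alone is passive at the wrist: $\int_{-\infty}^0g\cdot(Y*g)\,dt\ge0$ for all smooth $g$.
\end{corollary}

\noindent{\bf Proof.} The approximation in Appendix B and the derivation of \eqref{eq:work} use only \eqref{eq:payload} and the fact that the flange motion is a causal convolution of $f_s$. Apply them to the closed loop with $\xi=0$. Then $W(h)$ can be made arbitrarily close to the stated integral. By linearity and passivity, $W(h)\ge0$. \hfill$\square$

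\begin{remark}
For the target $M_ds+D_d+K_d/s$, the outer loop of \cite{Aghili} prescribes the wrist impedance $(M_d-M_p)s+D_d+K_d/s$. With a rigid payload, the term $-M_ps$ is cancelled and the contact impedance is passive. Corollary~\ref{cor:linear} shows that this cancellation fails at every finite payload stiffness unless $M_d\succeq M_p$.
\end{remark}

The obstruction also survives small losses. Fix $\tau>0$, let $\varrho(t)=\tau^{-1}e^{-t/\tau}$ for $t\geq0$, and replace $a_p(w,\chi)$ in \eqref{eq:payload} by $a_p(w-\gamma\varrho*w,\chi)$. This is a standard linear solid with relaxation strength $\gamma$.

\begin{corollary}\label{cor:loss}
If $M_d\not\succeq M_p+M_\circ$, there is $\gamma_0>0$ such that, for $0\le\gamma<\gamma_0$, no controller with delay $T$ makes the closed loop passive with apparent inertia $M_d$.
\end{corollary}

The threshold $\gamma_0$ is the same for all controllers. The proof is in Appendix C.

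\section{Impedance Control with Elastic Drives}\label{sec:sharp}

\subsection{Drive Model}

Let the manipulator consist of rigid links with Cartesian inertia $M_l\succeq0$ and invertible Jacobian $J$. Each of its six joints is driven through an elastic transmission, such as a shaft, a rod or a taut cable. Use the wave travel time $z\in[0,\ell_i]$ from the joint as the coordinate along transmission $i$. Let $\mu_i(z)\,dz$ be its mass element, where $\mu_i$ is positive and $C^1$ on $[0,\ell_i]$. The motor at $z=\ell_i>0$ has inertia $m_i\ge0$ and viscous friction $b_i>0$.

With displacement $y_i$, internal force $F_i=-\mu_i\partial_zy_i$, and $\theta_i=y_i(\ell_i,t)$, the equations are
\begin{equation}\label{eq:drives}
\begin{aligned}
M_l\ddot x&=f_s-J^{-\top}F(0,t),& y(0,t)&=J^{-1}x,\\
\mu_i\ddot y_i&=-\partial_zF_i,& m_i\ddot\theta_i+b_i\dot\theta_i&=u_i+F_i(\ell_i,t).
\end{aligned}
\end{equation}
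This is a special case of \eqref{eq:arm}. Define
\begin{equation}\label{eq:mid}
m_i^\circ=\begin{cases}\displaystyle\int_0^{(\ell_i+T)/2}\mu_i\,dz,&T<\ell_i,\\[3mm]
\displaystyle\int_0^{\ell_i}\mu_i\,dz+m_i+\tfrac12b_i(T-\ell_i),&T>\ell_i.\end{cases}
\end{equation}

\begin{theorem}\label{thm:sharp}
For the manipulator \eqref{eq:drives} with $T\neq\ell_i$ for all $i$,
\begin{equation}\label{eq:formula}
M_\circ=M_l+J^{-\top}\diag(m_i^\circ)\,J^{-1}.
\end{equation}
For any payload as in Section~\ref{sec:model} and any $M_d\succ M_p+M_\circ$, there is a control law $u=Q*f_s$ with delay $T$ that makes the closed loop passive, with $E_0=0$, and gives it apparent inertia $M_d$. The function $e^{sT}Q(s)$ is an integrator plus an $H^\infty$ function, and it decays faster than every power of $|s|$ in $\sigma\ge0$. The law depends on the payload only through $M_d-M_p$.
\end{theorem}

Thus, up to its boundary, the set of attainable inertias is the cone \eqref{eq:main}. The rest of this section proves the theorem. Passing to joint coordinates, we take $J=I$.

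Extend each drive to $z\in[0,\infty)$ by placing a point mass $m_i$ at $\ell_i$ and setting $\mu_i=b_i$ for $z>\ell_i$. An outgoing wave on the added part exerts exactly the friction force $b_i\dot\theta_i$. The extended drive is therefore conservative and, started from rest, equivalent to the real drive with $u=0$. In both cases of \eqref{eq:mid}, $m_i^\circ$ is its mass in $[0,z_i]$, where
\[
z_i=(\ell_i+T)/2 .
\]

On any such line, the transformed velocity $\nu$ and force $F$ satisfy
\begin{equation}\label{eq:line}
\partial_z\nu=-sF/\mu,\qquad\partial_zF=-s\mu\nu ,
\end{equation}
and $F$ jumps by $-sm\nu$ at a point mass $m$. Suppose $\mu$ is positive and piecewise $C^1$, and there is at most one point mass. Gronwall's inequality for $|F|^2/\mu+\mu|\nu|^2$ gives, on bounded intervals,
\begin{equation}\label{eq:growth}
|(\nu,F)(z')|\le C(1+|s|)\,e^{|\sigma||z'-z|}\,|(\nu,F)(z)| .
\end{equation}
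The factor $1+|s|$ is needed only when the point mass is crossed. The power $\Pi=\re(\nu^{\mathsf H}F)$ satisfies $\partial_z\Pi=-\sigma(|F|^2/\mu+\mu|\nu|^2)$ and jumps by $-\sigma m|\nu|^2$. Hence
\begin{equation}\label{eq:power}
e^{2\sigma z}\,\Pi(z)\ \text{ is nonincreasing in $z$ when }\sigma\ge0 .
\end{equation}

\subsection{The Residual Inertia}\label{sec:resid}

We first show that $M_\circ$ is at least the right side of \eqref{eq:formula}. Fix $\xi$, an index $i$, and a small $\epsilon>0$. Consider the free motion of the extended drive, with $F(0,t)=0$, that at time $-z_i$ has zero displacement and velocity $\xi_i1_{[0,z_i-\epsilon]}$. Average it in time with a smooth probability density supported in $[-\epsilon/2,\epsilon/2]$, and call the result $\tilde y$. If $m$ is the mass of $[0,z_i-\epsilon]$, then $\tilde y$ has momentum $m\xi_i$ and energy at most $\frac12m\xi_i^2$.

By finite propagation speed, $\tilde y=0$ for $z\ge z_i$ and $|t+z_i|\le\epsilon/2$. Hence $y=\tilde y\,1_{t>-z_i}$ is a solution on $z\ge z_i$ that is smooth in time. Continue it to $0\le z<z_i$ by solving in the variable $z$. By \eqref{eq:growth} and the Paley--Wiener--Schwartz theorem \cite{Hormander}, the solution at $(z,t)$ depends only on the data at $z_i$ for times within $z_i-z$ of $t$. Therefore $y=0$ for $t\le-2z_i$, and the states of $y$ and $\tilde y$ agree at $t=0$.

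It follows that $y$ is the response to a smooth force $F_i(0,t)$ that starts at $-2z_i$ and satisfies
\begin{equation}\label{eq:onedrive}
2\int_{-\infty}^0F_i(0,t)\big(\xi_i-\dot y(0,t)\big)\,dt\ge m\xi_i^2 .
\end{equation}
The motor stays at rest until $-2z_i+\ell_i=-T$.

To account for the links, add to $F_i(0,\cdot)$ a smooth force $F^+$ that starts at $-\epsilon'$ and is bounded uniformly in $\epsilon'$. Integration along characteristics shows that this changes $\dot y(0,t)$ by $F^+(t)/\mu_i(0)+O(\epsilon')$ for $t\le0$. We can therefore make $\dot y(0,0)=\xi_i+O(\epsilon')$ while changing the left side of \eqref{eq:onedrive} by only $O(\epsilon')$.

Do this for every $i$, and put $x(t)=y(0,t)$ and $g=M_l\ddot x+F(0,t)$. Then $g\in\mathcal G$. The term $M_l\ddot x$ contributes
\[
2\xi^\top M_l\dot x(0)-\dot x(0)^\top M_l\dot x(0)
\]
to \eqref{eq:residual}. Letting $\epsilon'\to0$ and then $\epsilon\to0$ gives $M_\circ\succeq M_l+\diag(m_i^\circ)$.

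\subsection{The Control Law}

Let $M_w=M_d-M_p$, and suppose that $M_w\succ M_l+\diag(m_i^\circ)$. The controller will imitate a virtual manipulator that agrees with the real one slightly beyond each $z_i$.

Fix $\zeta=1+\max_i\max(\ell_i,z_i)$. For small $\epsilon>0$, let $\zeta_i=z_i+\epsilon$, which lies on the same side of $\ell_i$ as $z_i$. Virtual drive $i$ is the extended drive on $[0,\zeta_i]$, followed by the density $\epsilon$ on $(\zeta_i,\zeta]$. Its mass $\tilde m_i$ tends to $m_i^\circ$ as $\epsilon\to0$. We can therefore fix $\epsilon$ so that
\[
N=M_w-M_l-\diag(\tilde m_i)\succ0 .
\]
Terminate the virtual drives by
\[
F(\zeta)=Z(s)\nu(\zeta),\qquad Z(s)=sN(I+sN)^{-1}.
\]
This is the mass $N$ attached through dampers. The real uncontrolled manipulator has the same form, with the extended drives and $Z=\diag(b_i)$.

The following estimates hold for both systems on $\sigma\ge0$. Given $v=\nu(\zeta)$, solve \eqref{eq:line} toward $z=0$, and write
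\[
\nu(0)=\mathcal N(s)v,\qquad g=sM_l\nu(0)+F(0)=\mathcal D(s)v .
\]
The matrices $\mathcal N$ and $\mathcal D$ are analytic on the closed half-plane. By \eqref{eq:power},
\begin{equation}\label{eq:diss}
\re\big(\nu(0)^{\mathsf H}g\big)\ge e^{2\sigma\zeta}\re(v^{\mathsf H}Zv).
\end{equation}
In both systems $Z$ is bounded. Its Hermitian part is positive definite for $s\ne0$, and uniformly so for $|s|\ge1$. Hence $\mathcal D$ is invertible for $s\neq0$, and the wrist admittance $\mathcal N\mathcal D^{-1}$ has positive definite Hermitian part there. It is symmetric by reciprocity.

For $|s|\ge1$, \eqref{eq:growth} gives $|\nu(0)|\le C|s|e^{\sigma\zeta}|v|$. Then \eqref{eq:diss} gives $|v|\le C|s|e^{-\sigma\zeta}|g|$. A second use of \eqref{eq:growth} yields
\begin{equation}\label{eq:decay}
|(\nu_i,F_i)(z)|\le C|s|^2e^{-\sigma z}|g|,\qquad0\le z\le\zeta,\quad|s|\ge1 .
\end{equation}

For the real system, $\mathcal D(0)=\diag(b_i)$, so its admittance $Y_0$ has no pole in $\sigma\ge0$. Let $Y_a$ be the transfer function from $u$ to the wrist velocity. By reciprocity, it is the transpose of the one from $g$ to the motor velocities. It therefore has no pole in $\sigma\ge0$, and it is $O(|s|^2)$ by \eqref{eq:decay}.

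For the virtual system, $\mathcal N=I+O(s^2)$ and $\mathcal D=sM_w+O(s^2)$ near zero. Its admittance $Y_v$ thus has a simple pole at zero with residue $M_w^{-1}$.

We now make the real drives reproduce the virtual motion. Take the virtual solution on $[0,\min(\zeta_i,\ell_i)]$. If $\zeta_i<\ell_i$, continue it to $\ell_i$ by \eqref{eq:line} with the real density. Define $u=Q_0(s)g$ by
\[
u_i=(m_is+b_i)\nu_i(\ell_i)-F_i(\ell_i^-).
\]
All of \eqref{eq:drives} is then satisfied, so $Y_0+Y_aQ_0=Y_v$.

If $\zeta_i<\ell_i$, then \eqref{eq:growth} and \eqref{eq:decay} bound $|u_i|$ by $C|s|^3e^{-\sigma(2\zeta_i-\ell_i)}|g|$. If $\zeta_i>\ell_i$, then \eqref{eq:line} gives
\[
u_i=(b_i\nu_i-F_i)(\ell_i^+)=e^{-s(\zeta_i-\ell_i)}(b_i\nu_i-F_i)(\zeta_i),
\]
and the same bound follows. Since $2\zeta_i-\ell_i=T+2\epsilon$, we obtain
\begin{equation}\label{eq:Q0}
|Q_0(s)|\le C|s|^3e^{-\sigma(T+2\epsilon)},\qquad|s|\ge1 .
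\end{equation}
The only singularity of $Q_0$ in $\sigma\ge0$ is a simple pole at zero.

The spare delay $2\epsilon$ is used to remove the differentiation from $Q_0$. Let $\varphi$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$, and put
\begin{equation}\label{eq:law}
\eta(s)=\Big(\int\varphi(t)e^{-st}dt\Big)^2,\qquad Q=\eta\,Q_0 .
\end{equation}
For every $n$ we have $|\eta(s)|\le C_n|s|^{-n}e^{2\epsilon\sigma}$. By \eqref{eq:Q0}, $Q$ has the form stated in the theorem. The controlled wrist admittance is
\[
Y=Y_0+Y_aQ=(1-\eta)Y_0+\eta Y_v .
\]

Because $\eta(0)=1$, the function $Y-M_w^{-1}/s$ is analytic on $\sigma\ge0$. Because $0\le\eta(j\omega)\le1$, its Hermitian part is nonnegative on the imaginary axis. Moreover $Y-Y_0=Y_aQ\to0$ at infinity, and $Y_0$ is positive real. The minimum principle for harmonic functions now shows that $Y-M_w^{-1}/s$ is positive real.

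Thus $Y$ is symmetric and positive real, with residue $M_w^{-1}$ at zero. Appendix D verifies that such a wrist, with the payload attached, satisfies (C1) and (C2), is passive with $E_0=0$, and has apparent inertia $M_p+M_w=M_d$.

Finally, apply Theorem~\ref{thm:lower} to this controller and let $M_w$ decrease to $M_l+\diag(m_i^\circ)$. This gives the inequality opposite to that of Section~\ref{sec:resid}, and completes the proof of Theorem~\ref{thm:sharp}. \hfill$\square$

\section{Examples}\label{sec:examples}

For a uniform transmission of mass $m$ and $T<\ell$, formula \eqref{eq:mid} gives
\[
m^\circ=\tfrac12(1+T/\ell)\,m .
\]
With no delay and negligible link inertia, the least inertia on that axis is the payload inertia plus $m/2$. The one-half rule of \cite{CH89,C89} therefore holds here for all controllers, and it applies only to the mass between sensor and motor.

For a tapered transmission $\mu(z)=\mu_0e^{\kappa z/\ell}$ and $T=0$, the fraction of its mass that cannot be masked is $1/(1+e^{\kappa/2})$. This takes every value in $(0,1)$ as $\kappa$ varies. So one half is neither a universal limit nor always attainable.

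The rotor inertia $m_i$ can be masked completely while $T<\ell_i$, and not at all once $T>\ell_i$. If $T$ exceeds every travel time and $M_m$ is the total rigid-body inertia of the manipulator, the threshold is
\[
M_p+M_m+\tfrac12J^{-\top}\diag\big(b_i(T-\ell_i)\big)J^{-1}.
\]
The last term is the inertia that must be added in order to cancel the motor friction passively.

\section{Conclusions}

For a lossless elastic payload with unique continuation, no controller that senses and acts behind the wrist can passively mask any of the payload inertia. The manipulator adds a residual inertia that is independent of the payload. For rigid links with elastic drives, this residual has the closed form \eqref{eq:formula}, and every strictly larger inertia is attained using the wrist sensor alone.

The results concern small motions and passivity against all loads on the patch. The pulses in the proof may pull as well as push, and may be large and rapidly oscillating. Lighter targets are therefore not excluded for restricted environments or strongly damped payloads. The control law \eqref{eq:law} uses an exact model of the drives. We have not decided the boundary of the cone \eqref{eq:main}, or whether \eqref{eq:main} is sharp for other classes of manipulators.

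\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:dense}}

We use two facts from function theory \cite[Ch.~5--6]{RosRov}. A function analytic in $\sigma>0$ is of {\em bounded type} if it is a quotient of bounded analytic functions. Its {\em mean type} is $\limsup_{\sigma\to\infty}\sigma^{-1}\log|F(\sigma)|$.
\begin{itemize}
\item[(F1)] A function with nonnegative real part has bounded type and nonpositive mean type. Sums, products and analytic quotients of functions of bounded type have bounded type, and mean types add under products. If such a function is polynomially bounded on $\sigma\ge1$, its mean type is minus the left endpoint of the support of its kernel.
\item[(F2)] (Krein) An entire function of bounded type in both $\sigma>0$ and $\sigma<0$ has exponential type equal to the larger of its two mean types. In particular, an even entire function of bounded type and nonpositive mean type in $\sigma>0$ has exponential type zero.
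\end{itemize}
For real $\psi\in\V_p'$, the function $s\langle\psi,R(s)\psi\rangle$ has nonnegative real part in $\sigma>0$. By polarization, all functions $\langle\psi,R(s)\psi'\rangle$ have bounded type and nonpositive mean type.

Let $\psi\in\V_p'$ annihilate all the displacements in the lemma. By the Hahn--Banach theorem, it suffices to show that $\psi$ vanishes on $\V_0$. Define the even meromorphic vector function $c$ by
\[
c(s)\cdot e=\frac{\langle\psi,R(s)\Phi(s)e\rangle}{\Delta(s)},\qquad e\in\mathbb C^6 .
\]
Annihilation for the loads \eqref{eq:silenta} says that the kernel of the numerator is supported in $[d,\infty)$. Annihilation for the loads \eqref{eq:silentb} says that $\langle\psi,R\phi\rangle=c\cdot H\phi$ for every traction $\phi$. By the symmetry of $R$, the meromorphic field
\[
v(s)=R(s)\big(\psi-Bc(s)\big)
\]
therefore vanishes on $\Gamma$. It also satisfies
\[
s^2(v,\chi)+a_p(v,\chi)=\langle\psi,\chi\rangle,\qquad\chi\in\V_0 .
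\]

If $v$ had a pole, its leading Laurent coefficient would vanish on $\Gamma$ and solve the homogeneous equation. This contradicts (UC), so $v$ is entire. Then $c$ is entire too, because $c(s)\cdot\xi=\langle\psi,r_\xi\rangle-s^2(v(s),r_\xi)$. The numerator of $c$ has mean type at most $-d$, and $\Delta$ has mean type $-d$. By (F1) and (F2), $c$ has exponential type zero.

Now let $\chi$ be a smooth field that vanishes near $\Sigma$, and identify it with the functional $(\chi,\cdot)$. The function
\[
\Psi(s)=s^2(v(s),\chi)=s^2\langle\psi,R(s)\chi\rangle-s^2c(s)\cdot x(R(s)\chi)
\]
is entire and even, with bounded type and nonpositive mean type. It has exponential type zero by (F2).

The free motion with initial velocity $\chi$ does not reach the flange before some time $\delta_0>0$, by the local energy inequality. Hence $x(R(\sigma)\chi)=O(e^{-\delta_0\sigma})$, and the last term of $\Psi(\sigma)$ tends to zero as $\sigma\to\infty$. By the spectral theorem, $\sigma^2R(\sigma)\chi\to\chi$ in $\V_p$. It follows that $\Psi(\sigma)\to\langle\psi,\chi\rangle$ as $\sigma\to\pm\infty$.

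An entire function of exponential type zero that is bounded on a line is constant, by the Phragm\'en--Lindel\"of principle. Therefore $\langle\psi,\chi\rangle=\Psi(0)=0$. Such fields $\chi$ are dense in $\V_0$. \hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:steer}}

For scalar $k\in C_c^\infty(-d,\infty)$, put $\kappa=\Delta*k$, which is smooth and supported in $(0,\infty)$. Consider the load
\begin{equation}\label{eq:f1}
f_1=\Phi*k*(x_g+G*g).
\end{equation}
With $f_s=\kappa*g$, equations \eqref{eq:flange} and \eqref{eq:Phi} give the flange motion $\kappa*x_g$. This is also the response of the manipulator to $\kappa*g$. By uniqueness, $f_1$ produces the sensor wrench $\kappa*g$, which belongs to $\mathcal G$.

Choose $b>0$ such that $g=0$ for $t\le-b$. We claim that the functions $\kappa$ are dense in $L^2(0,b)$. Suppose $e\in L^2(0,b)$ is orthogonal to all of them, and put $\check e(t)=e(-t)$. Then $\check e*\Delta$ is supported in $[d,\infty)$. By Titchmarsh's theorem \cite{Hormander}, left endpoints of supports add under convolution. So $\check e$ is supported in $[0,\infty)$, which forces $e=0$.

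Choose $\kappa_n$ within $1/n$, in $L^2(0,b)$, of a smooth probability density supported in $(0,1/n)$. Then $g_n=\kappa_n*g$ has the required properties. \hfill$\square$

\section*{Appendix C: Proof of Corollary~\ref{cor:loss}}

By hypothesis and \eqref{eq:key}, Step 1 provides a pulse $h$ with $2p\cdot\xi-2W_0>\xi^\top M_d\xi$ for some $\xi$. In particular,
\begin{equation}\label{eq:strict}
2W_0<p^\top M_d^{-1}p .
\end{equation}
This pulse is built from finitely many loads of the forms \eqref{eq:silent} and \eqref{eq:f1}. Keep their tractions and the functions $k$ and $g$, but replace $R$ everywhere by
\[
R_\gamma(s)=e(s)^{-1}R\big(s/\sqrt{e(s)}\big),\qquad e(s)=1-\frac{\gamma}{1+\tau s}.
\]
Call the new pulse $h_\gamma$.

We have $s/\sqrt{e(s)}=s+O(\gamma)$ uniformly on $\sigma\ge1$. Hence $\Delta_\gamma$ is still supported in $[d,\infty)$. The rebuilt loads \eqref{eq:silent} are therefore exactly silent, and the rebuilt load \eqref{eq:f1} produces a wrench in $\mathcal G$. The transfer functions converge as $\gamma\to0$, with uniform polynomial bounds on $\sigma\ge2$. So $h_\gamma\to h$ smoothly on each side of $t=0$, with uniformly bounded supports.

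Let $S(t)$ be the step response of the uncontrolled system for $\gamma=0$, as an operator from $\V_p'$ to $\V_p$. It is strongly continuous. The responses $w^\gamma$ and $w^0$ to a given step load are related by
\[
w^\gamma=w^0+\gamma\tau^{-1}S*A(w^\gamma-\varrho*w^\gamma).
\]
By Gronwall's inequality, $w^\gamma\to w^0$ locally uniformly in $\V_p$. The uncontrolled work and the impulse of $h_\gamma$ thus converge to $W_0$ and $p$, and \eqref{eq:strict} persists for small $\gamma$.

Steps 2 and 3 use only reciprocity, the silence of $f_2$ and $f_3$, and the fact that the wrench produced by $f_1$ lies in $\mathcal G$. All of these still hold. A passive closed loop with apparent inertia $M_d$ would therefore contradict \eqref{eq:strict} for $h_\gamma$. \hfill$\square$

\section*{Appendix D: The Closed Loop with the Payload}

Let $Y$ be the admittance produced by \eqref{eq:law}. It is invertible in $\sigma>0$, and its inverse is symmetric and positive real. The closed-loop response is $w=R_cf$, where
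\[
R_c(s)=\big(s^2+A+sBY(s)^{-1}B^\top\big)^{-1}.
\]
This inverse exists for $\sigma>0$ by the Lax--Milgram lemma, applied to the form divided by $s$.

By \eqref{eq:flange}, $f_s=s(Y+sG)^{-1}Hf$. The matrix $(Y+sG)^{-1}$ is positive real and hence causal. If the uncontrolled response has $q=0$ and $f_s=0$ before $t_0$, then $H*f=0$ before $t_0$. The closed-loop wrench then also vanishes before $t_0$, and $u$ vanishes before $t_0+T$. This proves (C2), with $u_0=0$.

Fix finitely many tractions $\phi_j$, and let $K(s)=[\langle\phi_j,R_c(s)\phi_k\rangle]$. The matrix $sK(s)$ is symmetric and positive real. Also $K(\sigma)\to0$ as $\sigma\to\infty$, because $0\preceq R_c(\sigma)\preceq R(\sigma)$. The Herglotz representation \cite{Zemanian} gives
\[
K(s)=\int_{[0,\infty)}\frac{d\Lambda(\omega)}{s^2+\omega^2},\qquad\int\frac{\operatorname{tr}d\Lambda(\omega)}{1+\omega^2}<\infty ,
\]
where $\Lambda$ is a real symmetric nonnegative matrix measure. The step response $\int\omega^{-2}(1-\cos\omega t)\,d\Lambda$ is continuous, which proves (C1).

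Each $\omega$ contributes an undamped oscillator. A pulse whose coefficient vector has Laplace transform $\hat k$ therefore does the work
\begin{equation}\label{eq:spectral}
W(f)=\frac12\int\hat k(j\omega)^{\mathsf H}\,d\Lambda(\omega)\,\hat k(j\omega)\ge0 .
\end{equation}
This proves passivity with $E_0=0$.

The atom of $\Lambda$ at zero is $\lim_{\sigma\to0}\sigma^2K(\sigma)$. For real $\sigma>0$,
\begin{align*}
\sigma^2\langle\phi,R_c(\sigma)\phi\rangle=\max_{w\in\V_p}\big\{&2\langle\phi,w\rangle-\|w\|^2-\sigma^{-2}a_p(w,w)\\
&-x(w)^\top(\sigma Y(\sigma))^{-1}x(w)\big\}.
\end{align*}
As $\sigma\to0$, we have $\sigma Y(\sigma)\to M_w^{-1}$, and Korn's inequality forces the $\V_0$ component of the maximizer to zero. The limit is therefore $\bar\phi^\top(M_p+M_w)^{-1}\bar\phi=\bar\phi^\top M_d^{-1}\bar\phi$.

Finally, take $f=f_0+L^{-1}\phi\,1_{[t_1,t_1+L]}$. The transform of the added coefficient equals one at $\omega=0$, and its modulus is at most $\min(1,2/(L\omega))$. Dominated convergence in \eqref{eq:spectral} gives
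\[
W(f)-W(f_0)\longrightarrow\tfrac12(p+\bar\phi)^\top M_d^{-1}(p+\bar\phi)-\tfrac12p^\top M_d^{-1}p .
\]
By causality, the left side is the expression under the limit in \eqref{eq:apparent}. The right side equals $\bar\phi^\top M_d^{-1}(p+\frac12\bar\phi)$, so the apparent inertia is $M_d$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Hogan} N. Hogan, ``Impedance control: An approach to manipulation, Parts I--III,'' {\em ASME J. Dyn. Syst. Meas. Control}, vol. 107, pp. 1--24, 1985.
\bibitem{CH88} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' {\em Int. J. Control}, vol. 48, pp. 65--88, 1988.
\bibitem{ES} S. D. Eppinger and W. P. Seering, ``Introduction to dynamic models for robot force control,'' {\em IEEE Control Systems Magazine}, vol. 7, no. 2, 1987.
\bibitem{CH89} J. E. Colgate and N. Hogan, ``An analysis of contact instability in terms of passive physical equivalents,'' in {\em Proc. IEEE Int. Conf. Robotics and Automation}, 1989, pp. 404--409.
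\bibitem{C89} J. E. Colgate, ``On the intrinsic limitations of force feedback compliance controllers,'' in {\em Robotics Research}, ASME, 1989.
\bibitem{Newman} W. S. Newman, ``Stability and performance limits of interaction controllers,'' {\em ASME J. Dyn. Syst. Meas. Control}, vol. 114, pp. 563--570, 1992.
\bibitem{Lawrence} D. A. Lawrence, ``Impedance control stability properties in common implementations,'' in {\em Proc. IEEE Int. Conf. Robotics and Automation}, 1988.
\bibitem{Aghili} F. Aghili, ``Impedance control for manipulators handling heavy payloads,'' arXiv:2409.14639, 2024.
\bibitem{Keemink} A. Q. L. Keemink, H. van der Kooij, and A. H. A. Stienen, ``Admittance control for physical human--robot interaction,'' {\em Int. J. Robotics Research}, vol. 37, pp. 1421--1444, 2018.
\bibitem{Cruz} H. J. Cruz Neto, V. Shime, and T. Boaventura, ``Impedance control via generalized output regulation,'' arXiv:2608.00756, 2026.
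\bibitem{Haninger} K. Haninger {\em et al.}, ``Towards high-payload admittance control for manual guidance with environmental contact,'' arXiv:2202.01046, 2022.
\bibitem{DM} H. Dym and H. P. McKean, {\em Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
\bibitem{SG} M. M. Sondhi and B. Gopinath, ``Determination of vocal-tract shape from impulse response at the lips,'' {\em J. Acoust. Soc. Am.}, vol. 49, pp. 1867--1873, 1971.
\bibitem{Belishev} M. I. Belishev, ``Recent progress in the boundary control method,'' {\em Inverse Problems}, vol. 23, pp. R1--R67, 2007.
\bibitem{PR} N. Petit and P. Rouchon, ``Flatness of heavy chain systems,'' {\em SIAM J. Control Optim.}, vol. 40, pp. 475--495, 2001.
\bibitem{DL} R. Dautray and J.-L. Lions, {\em Mathematical Analysis and Numerical Methods for Science and Technology}, vol. 5. Springer, 1992.
\bibitem{Hormander} L. H\"ormander, {\em The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
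\bibitem{RosRov} M. Rosenblum and J. Rovnyak, {\em Topics in Hardy Classes and Univalent Functions}. Birkh\"auser, 1994.
\bibitem{Zemanian} A. H. Zemanian, {\em Realizability Theory for Continuous Linear Systems}. Academic Press, 1972.
\end{thebibliography}

\end{document}
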